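# On the existence of optimal processes for nonlinear Darboux–Goursat systems: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an integral cost for the system $z_{xy}=f(x,y,z,z_x,z_y,u)$ with zero boundary data and a compact control set. The data are Carathéodory functions, $f$ is Lipschitz and of linear growth in $(z,z_x,z_y)$, and the integrand, which may depend on $z_x$ and $z_y$, is integrably bounded on bounded sets. We prove that the problem is solvable for every bounded continuous additional running cost $g(x,y,z)$ if and only if, along each trajectory, the ordinary control problems induced on almost all characteristics are convex. A stronger, pointwise condition is sufficient also for unbounded controls and for constraints on $z,z_x,z_y$, under a compactness assumption on a minimizing sequence. The criterion is applied to a gas filter controlled by the speed of the flow.

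*Keywords and phrases.* Darboux–Goursat system, optimal control, existence theorem, lower semicontinuity, characteristics.

## 1. Introduction

For an ordinary control problem

$$\dot x=f(t,x,u),\qquad u\in M,\qquad \int_0^1 f^0(t,x,u)\,dt\to\min, \tag{1.1}$$

the Filippov–Cesari theorem provides an optimal process when, besides the usual regularity and compactness assumptions, the sets

$$\{(f(t,x,u),\lambda):\ u\in M,\ \lambda\ge f^0(t,x,u)\} \tag{1.2}$$

are convex (cf. [4]). No convexity in the state is needed, so the conclusion survives the addition of any bounded continuous term $g(t,x)$ to $f^0$.

This paper determines what takes the place of that condition for the system

$$z_{xy}=f(x,y,z,z_x,z_y,u),\quad u(x,y)\in M\quad\text{a.e. on }K=[0,1]^2, \tag{1.3}$$

$$z(\cdot,0)\equiv0,\qquad z(0,\cdot)\equiv0, \tag{1.4}$$

with the cost functional

$$I(z,u)=\int_K f^0(x,y,z,z_x,z_y,u)\,dx\,dy, \tag{1.5}$$

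where $z\in\mathbb R^n$ and $M\subset\mathbb R^r$ is compact. The difficulty is that a bound on $z_{xy}$ leaves $z_x$ free to oscillate in $x$, and $z_y$ free to oscillate in $y$.

Fix a trajectory $z$. On a characteristic $x=\mathrm{const}$, freeze $z$ and $z_y$ and regard $z_x$ as an unknown $p$. This gives an ordinary control problem with a control $a(y)\in M$:

$$\begin{gathered}p'(y)=f\big(x,y,z(x,y),p(y),z_y(x,y),a(y)\big),\qquad p(0)=0,\\ I_1^{z,x}(a)=\int_0^1 f^0\big(x,y,z(x,y),p(y),z_y(x,y),a(y)\big)\,dy.\end{gathered} \tag{1.6}$$

On a characteristic $y=\mathrm{const}$ we get, symmetrically,

$$\begin{gathered}q'(x)=f\big(x,y,z(x,y),z_x(x,y),q(x),a(x)\big),\qquad q(0)=0,\\ I_2^{z,y}(a)=\int_0^1 f^0\big(x,y,z(x,y),z_x(x,y),q(x),a(x)\big)\,dx.\end{gathered} \tag{1.7}$$

Call such a problem convex if every convex combination of two of its solutions can be produced by a control whose cost does not exceed the same combination of their costs.

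Our main result is Theorem 4.2. Under the Lipschitz and integrability conditions (1), (2) of Section 2, it states that *$I+\int_K g(x,y,z)$ attains its minimum for every bounded continuous $g$ if and only if, for every trajectory $z$, problems (1.6) and (1.7) are convex on almost all characteristics.* No special form of $f$, no controllability, and no convexity of $M$ is assumed.

Idczak and Walczak [9, Theorem 4.7] proved existence for the linear system

$$z_{xy}=A_0(x,y)z+A_1(x,y)z_x+A_2(x,y)z_y+B(x,y)u \tag{1.8}$$

when $M$ is compact and convex and $f^0=f^0(x,y,z,u)$ is convex in $u$. Linear systems were also treated by Emmanuele and Villani [8] and, for a class of costs that are not convex in the control, by Tolstonogov [16]. For nonlinear systems, sufficient conditions based on convexity and lower closure were given by Suryanarayana [13] and, for equations of fractional order, by Majewski [10].

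The closest earlier work is that of Danilova and Matveev [6], on costs that depend on the state alone. They showed that convexity of the velocity sets does not guarantee existence. Under certain assumptions on the equation, they proved that all such costs attain their minima exactly when the velocity sets are convex and $f$ is affine in each of $z_x$, $z_y$.

Theorem 4.2 covers all Lipschitz systems and costs that depend on $u$, $z_x$, $z_y$, and in this generality the answer has a different form. Affinity of $f$ is not necessary, and for a quadratic cost the criterion becomes a Jacobi condition on the characteristics (Example 4.5). Nonlocal effects of a related kind, for functionals that control only some partial derivatives, were found by Dal Maso, Fonseca, and Leoni [5].

Section 3 contains the three tools of the proof: averaging of controls across characteristics, mixing of controls, and a variational principle. Section 4 contains the criterion and a complementary sufficient condition, Theorem 4.6, which includes [9, Theorem 4.7] without any additional hypothesis. A physical application closes the paper.

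## 2. Preliminaries

For $w\in L^1(K,\mathbb R^n)$ put

$$V_1w(x,y)=\int_0^x w(\xi,y)\,d\xi,\qquad V_2w(x,y)=\int_0^y w(x,\eta)\,d\eta,\qquad Tw=(V_1V_2w,\,V_2w,\,V_1w).$$

The absolutely continuous functions on $K$ that satisfy (1.4) are the functions $z=V_1V_2w$ with $w\in L^1$ (cf. [9, Section 2]). For them, $z_{xy}=w$ and $(z,z_x,z_y)=Tw$ a.e.

Let $\mathcal U$ and $\mathcal A$ be the sets of measurable $M$-valued functions on $K$ and on $[0,1]$, respectively. A *process* is a pair $(z,u)$, with $z$ as above and $u\in\mathcal U$, that satisfies (1.3). We write $s=(z,p,q)\in\mathbb R^{3n}$ and $|s|=|z|+|p|+|q|$. We always use Borel representatives, chosen so that essential bounds hold everywhere.

Except in Theorem 4.6, $M$ is nonempty and compact, and $f:K\times\mathbb R^{3n}\times M\to\mathbb R^n$ and $f^0:K\times\mathbb R^{3n}\times M\to\mathbb R$ are measurable in $(x,y)$ and continuous in $(s,u)$. After a change on a null set of points $(x,y)$, they are Borel. We assume that

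1. there is $\kappa>0$ such that $|f(x,y,0,u)|\le\kappa$ and $|f(x,y,s,u)-f(x,y,s',u)|\le\kappa|s-s'|$ for all arguments;
2. for each $R>0$, the function $\psi_R(x,y)=\max\{|f^0(x,y,s,u)|:|s|\le R,\ u\in M\}$ is integrable on $K$.

The letters $C,C_0,C_1$ denote constants that depend only on $\kappa$.

**Lemma 2.1.** *For each $u\in\mathcal U$, the equation $w=f(\cdot,Tw,u)$ has exactly one solution $w_u\in L^1$. Moreover, $|w_u|\le C_0$ and*

$$\|w-w_u\|_1\le C\,\|w-f(\cdot,Tw,u)\|_1\qquad\text{for all }w\in L^1. \tag{2.1}$$

*Proof.* Use the Bielecki norms $\|e^{-\tau(x+y)}w\|$ in $L^1$ and in $L^\infty$, with $\tau=\max\{1,6\kappa\}$. In both norms $\|V_i\|\le1/\tau$, so $w\mapsto f(\cdot,Tw,u)$ is a contraction with constant $1/2$. The image of $0$ is bounded by $\kappa$. The assertions follow from the contraction principle and its error estimate. ∎

Put $z_u=V_1V_2w_u$ and $S=\{z_u:u\in\mathcal U\}$. The functions in $S$ satisfy (1.4) and have a common Lipschitz constant, so the closure $\overline S$ of $S$ in $C(K,\mathbb R^n)$ is compact. By weak\* compactness, each element of $\overline S$ equals $V_1V_2w$ with $|w|\le C_0$.

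For $z\in S$, Gronwall's inequality bounds the derivatives of the solutions of (1.6) and (1.7) by a constant $C_1\ge C_0$. Fix $R=3C_1$ and $\psi=\psi_R$. In Section 3 and in the proofs of Theorems 4.1 and 4.2, all arguments $s$ satisfy $|s|\le R$.

There are functions $e_j\ge0$ with $\|e_j\|_1\to0$ such that

$$|f^0(x,y,s,u)-f^0(x,y,s',u)|\le e_j(x,y)+j|s-s'|\qquad(|s|,|s'|\le R,\ u\in M). \tag{2.2}$$

Indeed, the least such $e_j$ is bounded by $2\psi$, and it tends to zero pointwise by uniform continuity.

We shall use the von Neumann–Aumann selection theorem [3, Chapter III] in the following form: the projection onto $K$ of a Borel subset of $K\times\mathbb R^m$ is Lebesgue measurable, and the subset has a measurable selection over its projection. The same is true with $[0,1]$ in place of $K$.

Define, with $\min\emptyset=+\infty$,

$$L(x,y,s,w)=\min\{f^0(x,y,s,u):\ u\in M,\ f(x,y,s,u)=w\}.$$

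Since $L=\sup_j\min_{u\in M}(f^0+j|f-w|)$, the function $L$ is Borel and is lower semicontinuous in $(s,w)$. For $|s|\le R$, either $L=+\infty$ or $|L|\le\psi$.

For $z\in C(K,\mathbb R^n)$ put

$$J(z)=\inf\{I(z,u):\ u\in\mathcal U,\ z_u=z\}.$$

Thus $|J|\le\|\psi\|_1$ on $S$, and $J=+\infty$ elsewhere. By the selection theorem, the infimum is attained for $z\in S$, and

$$J(V_1V_2w)=\int_K L(\cdot,Tw,w)\qquad\text{whenever }|w|\le C_0. \tag{2.3}$$

We reduce the problems on the characteristics in the same way. Let $X$ be the Banach space of absolutely continuous $p:[0,1]\to\mathbb R^n$ with $p(0)=0$, normed by $\|p'\|_1$. Let $z\in S$, and let $x$ be such that $\psi(x,\cdot)$ is integrable. For $p\in X$ put

$$J_1^{z,x}(p)=\inf\{I_1^{z,x}(a):\ a\in\mathcal A\text{ produces }p\text{ in (1.6)}\}.$$

This functional equals $+\infty$ outside the closed set $\{p:|p'|\le C_1\}$. On that set, the selection theorem gives

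$$J_1^{z,x}(p)=\int_0^1L\big(x,y,z(x,y),p(y),z_y(x,y),p'(y)\big)\,dy, \tag{2.4}$$

and the infimum is attained when it is finite. By Fatou's lemma, $J_1^{z,x}$ is lower semicontinuous on $X$. The functional $J_2^{z,y}$ is defined from (1.7) and has the same properties.

**Definition 2.2.** Problem (1.3)–(1.5) is *convex along characteristics* if, for each $z\in S$, the functional $J_1^{z,x}:X\to(-\infty,+\infty]$ is convex for a.e. $x$, and $J_2^{z,y}$ is convex for a.e. $y$.

The exceptional null sets may depend on $z$.

## 3. Averaging and mixing of controls; a variational principle

Divide $[0,1]$ into $N$ equal intervals, and let $\Delta(x)$ be the one containing $x$. Put

$$E_1^Nw(x,y)=N\int_{\Delta(x)}w(\xi,y)\,d\xi,\qquad E_2^Nw(x,y)=N\int_{\Delta(y)}w(x,\eta)\,d\eta.$$

These operators do not increase the $L^1$ norm.

**Lemma 3.1.** *Let the problem be convex along characteristics. There are numbers $\varepsilon_N\to0$ such that, for each $u\in\mathcal U$, each $N$, and each $i\in\{1,2\}$, some $v\in\mathcal U$ satisfies*

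$$\|w_v-E_i^Nw_u\|_1\le\varepsilon_N,\qquad I(z_v,v)\le I(z_u,u)+\varepsilon_N.$$

*Proof.* By symmetry, take $i=1$. In this proof, $o(1)$ denotes quantities that tend to zero as $N\to\infty$, *uniformly in $u$*.

Let $\pi_N$ be the probability measure $N\mathbf 1_{\{\xi\in\Delta(x)\}}\,dx\,d\xi\,dy$ on $[0,1]^3$. Its marginals in $(x,y)$ and in $(\xi,y)$ are both Lebesgue measure. The map $F(x,y)=(f,f^0)(x,y,\cdot,\cdot)$ is Bochner integrable with values in the separable space $C(\{|s|\le R\}\times M,\mathbb R^{n+1})$. Approximating $F$ in $L^1$ by continuous maps, we obtain

$$\rho_N:=\int\|F(x,y)-F(\xi,y)\|\,d\pi_N\to0.$$

Write $w=w_u$ and $(z,p,q)=Tw$. Let $P(x,\xi,\cdot)$ be the solution of (1.6) on the characteristic $x$ with the control $a=u(\xi,\cdot)$. Its derivative is

$$W(x,\xi,y)=f\big(x,y,z(x,y),P(x,\xi,y),q(x,y),u(\xi,y)\big).$$

Picard iteration shows that $P$ and $W$ are jointly Borel. For $\xi\in\Delta(x)$,

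$$|z(x,y)-z(\xi,y)|+|q(x,y)-q(\xi,y)|\le 2C_0/N. \tag{3.1}$$

Hence, $\pi_N$-a.e.,

$$|W(x,\xi,y)-w(\xi,y)|\le\kappa|P(x,\xi,y)-p(\xi,y)|+2\kappa C_0/N+\|F(x,y)-F(\xi,y)\|.$$

Gronwall's inequality in $y$, followed by integration in $(x,\xi)$, gives

$$\int\big(|P(x,\xi,y)-p(\xi,y)|+|W(x,\xi,y)-w(\xi,y)|\big)\,d\pi_N\le C(N^{-1}+\rho_N). \tag{3.2}$$

By (2.2), (3.1), and (3.2), for every $j$,

$$\left|\int_0^1N\!\int_{\Delta(x)}I_1^{z,x}\big(u(\xi,\cdot)\big)\,d\xi\,dx-I(z,u)\right|\le\rho_N+\|e_j\|_1+jC(N^{-1}+\rho_N). \tag{3.3}$$

So the left side of (3.3) is $o(1)$.

Let $\tilde p$ and $\tilde w$ be the averages of $P$ and $W$ over $\xi\in\Delta(x)$. Then $\tilde p=V_2\tilde w$, and $\|\tilde w-E_1^Nw\|_1=o(1)$ by (3.2). For a.e. $x$, the functional $J_1^{z,x}$ is proper, convex, and lower semicontinuous, so it is the supremum of its continuous affine minorants. Averaging each minorant over the functions $P(x,\xi,\cdot)$ gives

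$$J_1^{z,x}\big(\tilde p(x,\cdot)\big)\le N\int_{\Delta(x)}I_1^{z,x}\big(u(\xi,\cdot)\big)\,d\xi.$$

Integrate in $x$ and use (2.4) and (3.3). We get $\int_KL(\cdot,\tilde s,\tilde w)\le I(z,u)+o(1)$, where $\tilde s=(z,\tilde p,q)$. The selection theorem provides $v\in\mathcal U$ with

$$\tilde w=f(\cdot,\tilde s,v),\qquad\int_Kf^0(\cdot,\tilde s,v)\le I(z,u)+o(1). \tag{3.4}$$

The functions $V_1E_1^Nw$ and $V_1w$ agree when $x$ is a division point, so they differ by at most $2C_0/N$ everywhere. The same bound holds after applying $V_2$. Also, $\|V_2E_1^Nw-\tilde p\|_1=o(1)$. Therefore $\|TE_1^Nw-\tilde s\|_1=o(1)$, and (3.4) gives

$$\|E_1^Nw-f(\cdot,TE_1^Nw,v)\|_1=o(1).$$

By (2.1), $\|w_v-E_1^Nw\|_1=o(1)$. Consequently $\|Tw_v-\tilde s\|_1=o(1)$, and the estimate of the cost follows from (2.2) and (3.4). ∎

Next we describe rapid switching, in the variable $x$, between two controls $u^1,u^2\in\mathcal U$. Consider the system

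$$w^i=f(\cdot,s^i,u^i),\qquad s^i=(V_1V_2\bar w,\ V_2w^i,\ V_1\bar w),\qquad \bar w=\tfrac12(w^1+w^2),\qquad i=1,2. \tag{3.5}$$

The proof of Lemma 2.1 applies with the maximum of the weighted norms of $w^1$ and $w^2$. Thus (3.5) has exactly one bounded solution, on $K$ and on each rectangle $[0,x_0]\times[0,1]$, and $|w^i|\le C_0$.

**Lemma 3.2.** *Let $J$ be lower semicontinuous on $C(K,\mathbb R^n)$. If $u^1=u^2$ outside a strip $\Sigma=\Delta\times[0,1]$, where $\Delta$ is an interval, then*

$$\int_\Sigma L(\cdot,T\bar w,\bar w)\le\frac12\sum_{i=1}^2\int_\Sigma f^0(\cdot,s^i,u^i). \tag{3.6}$$

*Proof.* First let $u^1,u^2$ be arbitrary. Let $(u_k,w_k,s_k)$ equal $(u^1,w^1,s^1)$ where the fractional part of $kx$ is less than $1/2$, and $(u^2,w^2,s^2)$ elsewhere. Then $w_k=f(\cdot,s_k,u_k)$.

The switching does not depend on $y$, so the second components of $Tw_k$ and $s_k$ coincide. By the Riemann–Lebesgue lemma, $V_1w_k\to V_1\bar w$ and $V_1V_2w_k\to\bar z:=V_1V_2\bar w$ pointwise and boundedly. Hence $\|Tw_k-s_k\|_1\to0$. By (2.1), $\|w_{u_k}-w_k\|_1\to0$, and so $\|Tw_{u_k}-s_k\|_1\to0$.

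In particular, $z_{u_k}\to\bar z$ in $L^1$. The convergence is uniform because $\overline S$ is compact. By (2.2), $I(z_{u_k},u_k)-\int_Kf^0(\cdot,s_k,u_k)\to0$. Using the Riemann–Lebesgue lemma once more, we obtain

$$\int_KL(\cdot,T\bar w,\bar w)=J(\bar z)\le\lim_{k\to\infty}I(z_{u_k},u_k)=\frac12\sum_{i=1}^2\int_Kf^0(\cdot,s^i,u^i). \tag{3.7}$$

The right side is finite. Hence there is $\bar u\in\mathcal U$ such that, a.e.,

$$\bar w=f(\cdot,T\bar w,\bar u),\qquad f^0(\cdot,T\bar w,\bar u)=L(\cdot,T\bar w,\bar w).$$

Now let $u^1=u^2$ outside $\Sigma$. There $|w^1-w^2|\le\kappa V_2|w^1-w^2|$, so Gronwall's inequality gives $w^1=w^2=\bar w$ and $s^1=s^2=T\bar w$ a.e. outside $\Sigma$. If we replace both controls by $\bar u$ outside $\Sigma$, the same pair $(w^1,w^2)$ therefore still solves (3.5). Apply (3.7) to the new controls. The integrals over $K\setminus\Sigma$ on its two sides are finite and equal. Subtracting them gives (3.6). ∎

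The last tool is a variational principle. It produces a continuous penalty which forces minimizers to *coincide* with a given function outside a small set. The use of successive perturbations follows the pattern of the principles of Ekeland [7] and Borwein and Preiss [2].

**Theorem 3.3.** *Let $Z\subset C(K,\mathbb R^n)$ be compact, let $H:Z\to\mathbb R$ be bounded and lower semicontinuous, and let $\zeta\in Z$, $\varepsilon>0$. There is a bounded continuous $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$ such that every minimizer $z$ of $H(z)+\int_K\sigma(|z-\zeta|)$ on $Z$ satisfies*

$$d(z):=\operatorname{meas}\{(x,y)\in K:z(x,y)\ne\zeta(x,y)\}<\varepsilon.$$

*Proof.* The continuous functionals $D_\delta(z)=\int_K\min\{1,|z-\zeta|/\delta\}$ increase to $d$ as $\delta\downarrow0$. Hence $d$ is lower semicontinuous. For each bounded lower semicontinuous $P$ on $Z$ and each $a>0$, compactness gives

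$$\min_Z(P+aD_\delta)\uparrow\min_Z(P+ad)\qquad\text{as }\delta\downarrow0. \tag{3.8}$$

Choose $a_0>0$ with $\sup H-\inf H\le a_0\varepsilon/4$. Put $a_j=2^{-j}a_0$ and $H_0=H$. Given $H_j$, let $z_j$ minimize $H_j+a_jd$. By (3.8), we can choose $\delta_j\in(0,2^{-j})$ so that $H_{j+1}=H_j+a_jD_{\delta_j}$ satisfies

$$H_{j+1}(z_j)\le H_j(z_j)+a_jd(z_j)\le\min_ZH_{j+1}+a_{j+1}2^{-j-3}\varepsilon. \tag{3.9}$$

Comparison of $z_0$ with $\zeta$ gives $d(z_0)\le\varepsilon/4$. By the choice of $z_{j+1}$ and by (3.9),

$$a_{j+1}\big(d(z_{j+1})-d(z_j)\big)\le H_{j+1}(z_j)-H_{j+1}(z_{j+1})\le a_{j+1}2^{-j-3}\varepsilon.$$

Thus $d(z_j)\le\varepsilon/2$ for all $j$.

Define $\sigma(t)=\sum_{j\ge0}a_j\min\{1,t/\delta_j\}$; the series converges uniformly. For each $j$, the penalized functional equals $H_j+\sum_{i\ge j}a_iD_{\delta_i}$, and $\sum_{i\ge j}a_i=2a_j$. If $z$ minimizes it, then

$$H_j(z)+2a_j\inf_{i\ge j}D_{\delta_i}(z)\le H_j(z_j)+2a_jd(z_j)\le H_j(z)+a_jd(z)+a_j\varepsilon/2.$$

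Cancel $H_j(z)$, divide by $a_j$, and let $j\to\infty$. We get $2d(z)\le d(z)+\varepsilon/2$, so $d(z)<\varepsilon$. ∎

## 4. On the existence of optimal processes

We first characterize lower semicontinuity.

**Theorem 4.1.** *Under conditions (1) and (2), $J$ is lower semicontinuous on $C(K,\mathbb R^n)$ if and only if the problem is convex along characteristics.*

*Proof. Sufficiency.* It is enough to consider $z_k\to z$ uniformly with $J(z_k)=I(z_k,u_k)\to m<\infty$. Then $z\in\overline S$, so $z=V_1V_2w$ with $|w|\le C_0$.

Apply Lemma 3.1 to $u_k$ with $i=1$, and then to the resulting control with $i=2$. We obtain $v_{k,N}\in\mathcal U$ such that

$$\|w_{v_{k,N}}-E_2^NE_1^Nw_{u_k}\|_1\le2\varepsilon_N,\qquad J(z_{v_{k,N}})\le J(z_k)+2\varepsilon_N.$$

On a square $[x_1,x_2]\times[y_1,y_2]$ of the grid, $E_2^NE_1^Nw_{u_k}$ equals

$$N^2\big(z_k(x_2,y_2)-z_k(x_1,y_2)-z_k(x_2,y_1)+z_k(x_1,y_1)\big).$$

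Hence $E_2^NE_1^Nw_{u_k}\to E_2^NE_1^Nw$ in $L^1$ for fixed $N$. Moreover, $E_2^NE_1^Nw\to w$ in $L^1$ as $N\to\infty$. Choosing $k=k(N)$ large enough, we get controls $v_N$ with

$$w_{v_N}\to w\ \text{ strongly in }L^1,\qquad\limsup_{N\to\infty}J(z_{v_N})\le m.$$

Along a subsequence, $(Tw_{v_N},w_{v_N})\to(Tw,w)$ a.e. By (2.3), the lower semicontinuity of $L$, and Fatou's lemma, $J(z)\le m$.

*Necessity.* By symmetry, it is enough to treat $J_1^{z,x}$. Fix $z=z_u\in S$ and $a^1,a^2\in\mathcal A$. Let $p^i(x,\cdot)$ solve (1.6) with the control $a^i$, and put

$$\bar p=\tfrac12(p^1+p^2),\qquad Y=(z,\bar p,z_y,\partial_y\bar p),\qquad c(x)=\tfrac12\big(I_1^{z,x}(a^1)+I_1^{z,x}(a^2)\big).$$

Let $N$ be a power of $2$, let $\Delta=[x_0,x_0+1/N)$ be an interval of the partition, and let $\Sigma=\Delta\times[0,1]$. Consider (3.5) with $u^i(x,y)=a^i(y)$ on $\Sigma$ and $u^i=u$ elsewhere. By uniqueness, $w^1=w^2=w_u$ for $x<x_0$. Therefore

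$$|V_1V_2\bar w-z|+|V_1\bar w-z_y|\le4C_0/N\qquad\text{a.e. on }\Sigma.$$

Gronwall's inequality in $y$ now gives

$$|V_2w^i-p^i|+|w^i-\partial_yp^i|\le C/N\qquad\text{a.e. on }\Sigma.$$

Define $Y_N=(T\bar w,\bar w)$ on $\Sigma$. Carrying out this construction separately for each of the $N$ strips defines $Y_N$ a.e. on $K$, with $|Y_N-Y|\le C/N$. By Lemma 3.2 and (2.2), on each strip and for each $j$,

$$\int_\Sigma L(\cdot,Y_N)\le\int_\Delta c(x)\,dx+\int_\Sigma(e_j+jC/N).$$

Sum over the intervals $\Delta$ contained in a fixed dyadic interval $\Delta_0$. Let $N\to\infty$ and then $j\to\infty$. Fatou's lemma and (2.4) yield

$$\int_{\Delta_0}J_1^{z,x}\big(\bar p(x,\cdot)\big)\,dx\le\int_{\Delta_0}c(x)\,dx.$$

Both integrands are integrable, and $\Delta_0$ is arbitrary. Hence, for a.e. $x$,

$$J_1^{z,x}\Big(\frac{p^1(x,\cdot)+p^2(x,\cdot)}2\Big)\le\frac{I_1^{z,x}(a^1)+I_1^{z,x}(a^2)}2. \tag{4.1}$$

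Choose a countable $L^1$-dense subset of $\mathcal A$. For a.e. $x$, the function $\psi(x,\cdot)$ is integrable and (4.1) holds for all pairs from this subset. Fix such an $x$. By Gronwall's inequality and dominated convergence, the solution $p\in X$ of (1.6) and the cost $I_1^{z,x}(a)$ depend continuously on $a\in\mathcal A\subset L^1$. Since $J_1^{z,x}$ is lower semicontinuous, (4.1) extends to all $a^1,a^2\in\mathcal A$.

Minimizing over the controls that produce given $p^1,p^2$, we see that $J_1^{z,x}$ is midpoint convex. Being lower semicontinuous, it is convex. ∎

We now come to the main result.

**Theorem 4.2.** *Let $M$ be nonempty and compact, and let the Carathéodory functions $f$, $f^0$ satisfy (1) and (2). The following are equivalent.*

(i) *Problem (1.3)–(1.5) is convex along characteristics.*

(ii) *For each lower semicontinuous $G:C(K,\mathbb R^n)\to(-\infty,+\infty]$ that is finite at some trajectory, $I(z,u)+G(z)$ attains its minimum on the set of processes.*

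(iii) *For each bounded continuous $g:K\times\mathbb R^n\to\mathbb R$, the functional $I(z,u)+\int_Kg(x,y,z(x,y))\,dx\,dy$ attains its minimum on the set of processes.*

*Proof.* Under (i), Theorem 4.1 shows that $J+G$ is lower semicontinuous on the compact set $\overline S$. It has a finite minimum, attained at some $z\in S$. A control that realizes $J(z)$ is optimal. So (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). By Theorem 4.1, it suffices to show that $J$ is lower semicontinuous on $\overline S$. Let $H$ be the lower semicontinuous envelope of $J$ on $\overline S$. It is bounded, since $J$ is bounded on the dense set $S$ and equals $+\infty$ elsewhere. Suppose that $H(\zeta)<J(\zeta)$ for some $\zeta\in\overline S$, where $J(\zeta)=+\infty$ is allowed.

Let $z\in S$ and $A=\{(x,y):z(x,y)=\zeta(x,y)\}$. The derivative of an absolutely continuous function of one variable vanishes a.e. on its zero set. Apply this to $z-\zeta$ in each variable, and then to $z_x-\zeta_x$ in the variable $y$. It follows that $(z_x,z_y,z_{xy})=(\zeta_x,\zeta_y,\zeta_{xy})$ a.e. on $A$. By (2.3),

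$$J(z)\ge\int_Ah-\int_K\psi,\qquad\text{where } h=L(\cdot,\zeta,\zeta_x,\zeta_y,\zeta_{xy})+\psi\ge0.$$

Since $\int_Kh-\int_K\psi=J(\zeta)>H(\zeta)$, there is $k$ with $\int_K\min\{h,k\}-\int_K\psi>H(\zeta)$. Also, $\int_Ah\ge\int_K\min\{h,k\}-k\,d(z)$, with $d$ as in Theorem 3.3. Hence there is $\varepsilon>0$ such that

$$z\in S,\quad d(z)<\varepsilon\quad\Longrightarrow\quad J(z)>H(\zeta). \tag{4.2}$$

Take $\sigma$ from Theorem 3.3, with $Z=\overline S$, and put $G(z)=\int_K\sigma(|z-\zeta|)$. By (iii), $J+G$ has a minimizer $z\in S$. Since $G$ is continuous and $G(\zeta)=0$,

$$H(z)+G(z)\le J(z)+G(z)=\min_{\overline S}(H+G)\le H(\zeta).$$

Thus $z$ minimizes $H+G$, and so $d(z)<\varepsilon$. But $G\ge0$, so $J(z)\le H(\zeta)$. This contradicts (4.2). ∎

Statement (ii) covers terminal costs and closed constraints on the state. The proof also shows that, when (i) fails, a tracking term $g=\sigma(|z-\zeta(x,y)|)$ with Lipschitz $\zeta$ already gives a problem without a solution.

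For $f^0=0$ we obtain an answer, for all Lipschitz systems, to the question studied in [6].

**Corollary 4.3.** *Under condition (1), the following are equivalent:*

(a) *$S$ is compact in $C(K,\mathbb R^n)$;*

(b) *every continuous functional on $C(K,\mathbb R^n)$ attains its minimum on $S$;*

(c) *for each $z\in S$, the solution sets of the control systems in (1.6) and (1.7) are convex for a.e. $x$ and a.e. $y$, respectively.*

*Proof.* For $f^0=0$, the functionals $J$, $J_1^{z,x}$, $J_2^{z,y}$ vanish on the respective solution sets and equal $+\infty$ elsewhere. Apply Theorems 4.1 and 4.2. ∎

For linear systems we obtain the exact form of the convexity hypothesis of [9].

**Corollary 4.4.** *Let the coefficients of (1.8) be measurable and essentially bounded, let $M$ be nonempty and compact, and let the Carathéodory function $f^0=f^0(x,y,z,u)$ satisfy (2). Then Theorem 4.2(iii) holds if and only if, for each $z\in S$ and a.e. $(x,y)$, the set*

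$$\{(B(x,y)u,\lambda):\ u\in M,\ \lambda\ge f^0(x,y,z(x,y),u)\}$$

*is convex.*

*Proof.* This set is the epigraph of the lower semicontinuous function

$$v\mapsto\ell(x,y,v)=\min\{f^0(x,y,z(x,y),u):\ u\in M,\ B(x,y)u=v\}.$$

The affine bijection $p\mapsto v=p'-A_0z-A_1p-A_2z_y$ from $X$ onto $L^1$ turns $J_1^{z,x}$ into $\int_0^1\ell(x,y,v(y))\,dy$. The functional $J_2^{z,y}$ is treated likewise. So convexity of $\ell$ in $v$ implies (i).

Conversely, suppose $\ell(x,y,\cdot)$ is nonconvex on a set of positive measure. On that set, select measurably two points $v^1,v^2$ of its domain that violate the midpoint inequality. Elsewhere put $v^1=v^2=Bu_0$ with a fixed $u_0\in M$. Integration in $y$ shows that $J_1^{z,x}$ is nonconvex for a set of $x$ of positive measure. ∎

**Example 4.5.** Let $n=1$ and $M=[-1,1]$.

(a) Consider $z_{xy}=u\cos z_x\cos z_y$. Here $|z_x|,|z_y|\le1$. The solutions of (1.6) are the functions $p\in X$ with $|p|\le1$ and $|p'|\le\cos z_y\cos p$. They form a convex set, because the cosine is positive and concave on $[-1,1]$. The same holds for (1.7). So every continuous functional of the state attains its minimum, although $f$ is affine neither in $z_x$ nor in $z_y$.

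(b) Consider $z_{xy}=u$ and $f^0=u^2-\alpha z_x^2-\beta z_y^2+\gamma z_xz_y$. On the set $\{p\in X:|p'|\le1\}$, the functional $J_1^{z,x}$ is the sum of $\int_0^1(p'^2-\alpha p^2)\,dy$ and an affine term. By Wirtinger's inequality for functions with $p(0)=0$, it is convex exactly when $\alpha\le\pi^2/4$. The same holds for $J_2^{z,y}$ and $\beta$. Hence optimal processes exist for all bounded continuous $g$ if and only if

$$\max\{\alpha,\beta\}\le\pi^2/4.$$

In particular, the integrand may be strictly concave in $(z_x,z_y)$.

We finish this section with a pointwise condition. Under (1) and (2), it implies convexity along characteristics, by (2.4). It also remains sufficient without the Lipschitz condition, the upper bound on $f^0$, and the boundedness of $M$. Closed constraints on $(z,z_x,z_y,u)$ are included by allowing $f^0=+\infty$. The integration by parts in the proof is a standard device of compensated compactness (cf. Tartar [14, 15]).

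**Theorem 4.6.** *Let $M$ be closed. Let $f$ be Borel, and continuous in $(s,u)$. Let $f^0$ be Borel, lower semicontinuous in $(s,u)$, with values in $(-\infty,+\infty]$, and bounded below by an integrable function of $(x,y)$. Assume that, for a.e. $(x,y)$ and all $z$, the set*

$$Q(x,y,z)=\big\{(p,q,f(x,y,z,p,q,u),\lambda)\in\mathbb R^{3n+1}:\ p,q\in\mathbb R^n,\ u\in M,\ \lambda\ge f^0(x,y,z,p,q,u)\big\}$$

*has convex sections for fixed $p$ and convex sections for fixed $q$. Assume also that $\inf I<\infty$ and that, along some minimizing sequence of processes $(z_k,u_k)$, the controls are bounded in $L^1$ and the derivatives $w_k=(z_k)_{xy}$ are uniformly integrable. Then an optimal process exists.*

*Proof.* By the Dunford–Pettis theorem, we may assume that $w_k\rightharpoonup w$ in $L^1$. Uniform integrability makes the $z_k$ equicontinuous, so $z_k\to z=V_1V_2w$ uniformly. The sequences $p_k=V_2w_k$ and $q_k=V_1w_k$ converge weakly in $L^1$ to $z_x$ and $z_y$, and hence are uniformly integrable.

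We use the fundamental theorem on Young measures [1, 11]. After passing to a subsequence, it gives a measurable family of probability measures $\nu=\nu_{x,y}$ on $\mathbb R^{2n}\times M$ with two properties:

- If $h$ is a Carathéodory function and the functions $h(\cdot,z_k,p_k,q_k,u_k)$ are uniformly integrable, then they converge weakly in $L^1$ to $\int h(\cdot,z,p,q,u)\,d\nu$.
- The function $\lambda=\int f^0(\cdot,z,p,q,u)\,d\nu$ satisfies $\int_K\lambda\le\liminf_k I(z_k,u_k)$.

Thus, for a.e. $(x,y)$, the vector $(p,q,f,f^0)$ is $\nu$-integrable, with mean $(z_x,z_y,w,\lambda)$.

Let $\varphi\in C_c^1(\mathbb R^n)$ and $\theta\in C_c^1((0,1)^2)$. Integration by parts in $x$ gives

$$\int_K\theta\,\varphi(q_k)(p_k-z_x)=-\int_K\big(\theta_x\varphi(q_k)+\theta\,\nabla\varphi(q_k)\cdot w_k\big)(z_k-z)\to0.$$

Using a countable uniformly dense family of functions $\varphi$, we conclude that, for a.e. $(x,y)$, $\int\varphi(q)(p-z_x)\,d\nu=0$ for all $\varphi$. In other words, the conditional mean of $p$ given $q$ is $z_x(x,y)$.

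The mean of an integrable random vector with values in a convex subset of a Euclidean space belongs to that subset [12]. The sections of $Q$ with fixed $q$ are convex, so the conditional mean of $(p,q,f,f^0)$ given $q$ lies almost surely in $Q(x,y,z(x,y))$. Its first component is $z_x$. The section with $p=z_x$ is convex, so averaging over $q$ gives

$$(z_x,z_y,w,\lambda)\in Q(x,y,z(x,y))\qquad\text{a.e.}$$

By the selection theorem, there is $u\in\mathcal U$ with $w=f(\cdot,Tw,u)$ and $f^0(\cdot,Tw,u)\le\lambda$. The process $(z,u)$ is optimal. ∎

In the setting of [9, Theorem 4.7], the sets $Q$ are convex, $f^0$ has an integrable lower bound for $u\in M$, and the $w_k$ are bounded by Lemma 2.1. That theorem is therefore a special case of Theorem 4.6.

## 5. On a physical application

We take the model of a gas filter described in [9, Section 5]. The amount $Y(x,y)$ of the absorbed gas at distance $x$ from the inlet and at time $y$ obeys

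$$Y_{xy}+\frac{\beta}{v(x,y)}Y_y+\beta\gamma Y_x=0,\qquad Y(x,0)=Y_0e^{-\beta x/v_0},\qquad Y(0,y)=Y_0. \tag{5.1}$$

Here $v$ is the speed of the flow, and $\beta,\gamma,Y_0,v_0$ are fixed positive constants. In [9], the speed is given and the control enters through a source term. Theorem 4.2 allows the speed itself to be the control.

Put $u=\beta/v\in M=[u_-,u_+]$, where $0<u_-<u_+$, and

$$z=Y-Y_0e^{-\beta x/v_0},\qquad k=\beta\gamma,\qquad b(x)=\frac{\beta Y_0}{v_0}e^{-\beta x/v_0}.$$

Then (5.1) becomes the bilinear system

$$z_{xy}=k\big(b(x)-z_x\big)-u\,z_y \tag{5.2}$$

with conditions (1.4). For $c\in\mathbb R$, consider the cost

$$\int_K\big(c\,u(x,y)+g(x,y,z(x,y))\big)\,dx\,dy. \tag{5.3}$$

A positive $c$ penalizes a slow flow.

**Theorem 5.1.** *Problem (5.2), (1.4), (5.3) has an optimal process for every bounded continuous $g$ if and only if $c\ge0$.*

*Proof.* Conditions (1) and (2) hold with $f^0=cu$. Fix a process $(z,u)$ and put $P=b-z_x$. By (5.2), a.e. on $K$,

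$$P(x,y)=e^{-ky}b(x)+\int_0^ye^{-k(y-\eta)}(uz_y)(x,\eta)\,d\eta,\qquad z_y(x,y)=k\int_0^xe^{-\int_\xi^xu(t,y)\,dt}P(\xi,y)\,d\xi.$$

The negative parts satisfy $P^-\le u_+V_2(z_y)^-$ and $(z_y)^-\le kV_1P^-$. The weighted norms of Lemma 2.1, with $\tau$ large, show that both vanish. Hence $r=kP$ lies between two positive constants.

On a line $x=\mathrm{const}$, system (1.6) is affine in $(p,a)$, the cost is linear, and $M$ is convex. So $J_1^{z,x}$ is convex for every $c$.

On a.e. line $y=\mathrm{const}$, system (1.7) reads $q'=r-aq$, $q(0)=0$, with the cost $c\int_0^1a\,dx$. Put $\rho(x)=\int_0^xr(\xi,y)\,d\xi$. Every solution satisfies

$$e^{-u_+x}\rho(x)\le q(x)\le\rho(x). \tag{5.4}$$

In particular, $q>0$ on $(0,1]$, so $q$ determines $a$, and different controls give different solutions. The solution set is convex, since $\theta q_1+(1-\theta)q_2$ is produced by the control

$$\frac{\theta q_1a_1+(1-\theta)q_2a_2}{\theta q_1+(1-\theta)q_2}\in M.$$

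By (5.4), $r/q-r/\rho$ is bounded, and $q/\rho\to1$ as $x\to0$. Integrating the identity $a=(r/q-r/\rho)-(\log(q/\rho))'$, we get

$$\int_0^1a\,dx=\int_0^1\Big(\frac rq-\frac r\rho\Big)dx-\log\frac{q(1)}{\rho(1)}.$$

The right side is a strictly convex functional of $q$ on the solution set, which has more than one element. Thus $J_2^{z,y}$ is convex exactly when $c\ge0$, and Theorem 4.2 applies. ∎

For $c>0$, the reduced integrand $L=c(r-w)/q$ is not convex in $(q,w)$, so Theorem 4.6 does not apply. Here convexity appears only after integration over a whole characteristic.
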